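# The Efficiency–Breakdown Frontier of Monotone Change Detection for Large-Scale Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scheme that monitors many data streams should react quickly to a change without being set off by outliers. Zhang, Mei and Shi measured the second property by the *false alarm breakdown point*, which they computed for a fixed number $K$ of streams. We determine its price when $K$ grows. Suppose that $m$ of $K$ independent streams switch between two known densities whose likelihood ratio has finite moments, with $m$ known and with average run length to false alarm at least $\gamma$. We let $K/m\to\infty$ and $m\log(K/m)/\log\gamma\to\kappa\in(0,\infty]$, under two further growth conditions. We consider all schemes that are monotone in some score of the observations, including every scheme that those authors propose or compare. For this class we find the exact first-order delay, in the idealized model, that is needed to tolerate a fixed or vanishing outlier ratio. In particular, a monotone scheme with first-order optimal delay has breakdown point at most $1/(1+\kappa)$, and we identify and attain the best value for each pair of densities. For moderately sparse normal shifts, such a scheme tolerates only a polynomially small outlier ratio, whose exponent we find. A permutation-calibrated scheme shows that monotonicity cannot be dropped from these lower bounds.

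## 1. Introduction

In offline robust statistics, the breakdown point [1] of a natural class of procedures can deteriorate with the dimension. The classical example is due to Maronna [2]: monotone M-estimators of location and scatter in dimension $p$ have breakdown point at most $1/(1+p)$. In this paper we establish a sequential counterpart for the monitoring of large-scale data streams. The role of $p$ is played by $m\log(K/m)/\log\gamma$, which compares the cost of locating the affected streams with the cost of controlling false alarms.

In the change-point literature, sparsity is well understood when there are no outliers. Sums of local CUSUM statistics, mixture rules and sum-shrinkage rules were developed in [3, 4, 5]. Second-order optimality for fixed $K$ is due to [6], and Chan [7] found the optimal delay for normal streams as $K\to\infty$. See [8] for a recent survey. On the robustness side, [9] used Huber's least favorable pair [10] to obtain a minimax rule for one stream, and [11] obtained minimax delays under contamination up to logarithmic factors.

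The closest work is that of Zhang, Mei and Shi [12]. They introduced the false alarm breakdown point and showed that their $L_\alpha$-CUSUM schemes reach $0.233$ for a change from $N(0,1)$ to $N(1,1)$. Their formula does not involve $K$, but it is derived with $K$ fixed. We know of no earlier bound on the breakdown point that is attainable as $K$ grows.

We make four contributions, under the assumptions of Section 2. First, we prove a non-asymptotic inequality between the delay of any monotone scheme and its run length under contamination. It allows any score, any amount of memory and any monotone way of combining streams. Second, we find the exact first-order delay frontier of monotone schemes. It connects Chan's constant to the larger constants required by polynomially small and by fixed outlier ratios. Third, we determine the largest breakdown point of an efficient monotone scheme, which is zero when $\kappa=\infty$. Finally, we show that the soft-thresholding scheme of [12], with its recommended tuning, has breakdown point zero in the sparse part of our regime.

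The main lower bound rests on the following observation. If a stream is affected with small prior probability, its next observation follows a mixture whose weight is the current posterior probability. While that weight is small, the stream behaves like an unchanged stream with history-dependent outliers. For a monotone scheme, such outliers are no more harmful than independent outliers with very large scores. A monotone scheme that tolerates the latter must therefore wait until enough posterior probabilities have grown.

Section 2 formulates the problem and Section 3 defines the schemes. Section 4 gives the optimal delays and Section 5 the consequences for the breakdown point. Section 6 evaluates the results for normal data, and Section 7 concludes. The proofs are in the Appendix.

## 2. Problem Formulation

We observe independent variables $X_{k,n}$, for streams $1\le k\le K$ and times $n\ge1$. In the idealized model they have density $f_0$, except that an unknown set of $m$ streams has density $f_1$ from an unknown time $\nu$ onward. Throughout, $f_0$ and $f_1$ are fixed, distinct and positive on the sample space. The likelihood ratio $L=f_1/f_0$ satisfies $\mathbf E_{f_0}L^a<\infty$ for all $a>0$. This covers normal, Laplace and logistic location shifts.

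A scheme is a stopping time $T$. Its delay in the idealized model is measured by Lorden's criterion [13],
$$
\mathbf D(T)=\max_{|\mathcal S|=m}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\mathbf E^{(\nu)}_{\mathcal S}\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big],
$$
where $\mathcal S$ is the affected set and $\mathcal F_n$ is generated by the data up to time $n$.

In the gross error model without a change, all observations are i.i.d. with density $h=(1-\epsilon)f_0+\epsilon g$, for an arbitrary density $g$. Put $\mathrm{ARL}_\epsilon(T)=\inf_g\mathbf E_hT$. The false alarm constraint is
$$
\mathrm{ARL}_0(T)\ge\gamma. \tag{2.1}
$$

We let $m$, $\gamma$ and $T$ depend on $K$, write $\ell=\log(K/m)$, and assume that
$$
\ell\to\infty,\qquad \log\ell=o(\log\gamma),\qquad \frac{m\ell}{\log\gamma}\to\kappa\in(0,\infty],\qquad \frac{\log^+(m/\log\gamma)}{\ell}\to s\in[0,\infty). \tag{2.2}
$$
The number $m$ may stay bounded. Note that $\kappa<\infty$ implies $s=0$. Constraints such as (2.1) are imposed for all large $K$.

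A sequence of schemes *tolerates* $\epsilon$, which may depend on $K$, if
$$
\liminf\frac{\log\mathrm{ARL}_\epsilon(T)}{\log\gamma}>0 .
$$
Following [12], its *false alarm breakdown point* is
$$
\epsilon^*(T)=\inf\{\epsilon\in[0,1):\ \log\mathrm{ARL}_\epsilon(T)=o(\log\gamma)\},
$$
with $\inf\emptyset=1$. Every fixed $\epsilon<\epsilon^*(T)$ is tolerated along a subsequence. The definition in [12] calibrates $\mathrm{ARL}_0(T)\sim\gamma$. The schemes below can be brought to that form by truncation at a deterministic time.

**Definition 2.1.** A scheme is *monotone* if it has the form
$$
T=\inf\{n\ge1:\ (\phi(X_{k,i}))_{k\le K,\,i\le n}\in A_n\},
$$
where $\phi$ is a measurable real score and each $A_n\subset\mathbb R^{Kn}$ is a Borel set that is closed under increasing any coordinate. Both $\phi$ and the $A_n$ may depend on $K$.

The score need not increase with $L$. The soft-thresholding, top-$r$, MAX, SUM and detectability-score schemes of [12] are all monotone, with the possibly redescending score $(f_1^\alpha-f_0^\alpha)/\alpha$. The one-sided mixture rule of [4] is monotone with $\phi(x)=x$.

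## 3. The proposed schemes

### 3.1. Local statistics

For $0<\epsilon<1$, let
$$
q_\epsilon=(1-\epsilon)\max(f_0,f_1/c_\epsilon),\qquad \psi_\epsilon=\log\frac{f_1}{q_\epsilon}=\log\frac{\min(L,c_\epsilon)}{1-\epsilon},
$$
where $c_\epsilon$ is the unique constant that makes $q_\epsilon$ a density. This is Huber's construction [10], applied to the pre-change density only. Put $q_0=f_0$ and $\psi_0=\log L$, and define
$$
I_\epsilon=\mathbf E_{f_1}\psi_\epsilon,\qquad \Lambda_\epsilon(\theta)=\log\mathbf E_{f_1}e^{\theta\psi_\epsilon},\qquad \bar\epsilon=1-\operatorname{ess\,inf}L .
$$
We have $I_\epsilon>0$ exactly when $\epsilon<\bar\epsilon$. For normal shifts, $\bar\epsilon=1$.

We use local CUSUM statistics and, for a score $\phi$ and a window length $w$, local moving sums:
$$
W_{\epsilon,k,n}=\max\{W_{\epsilon,k,n-1}+\psi_\epsilon(X_{k,n}),0\},\quad W_{\epsilon,k,0}=0,\qquad S_{k,n}=\sum_{i=n-w+1}^n\phi(X_{k,i}).
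$$

### 3.2. Global monitoring statistics

Let $G_{\epsilon,n}$ be the sum of the $m$ largest among $W_{\epsilon,1,n},\dots,W_{\epsilon,K,n}$. The first scheme asks a robust statistic to confirm the alarm of an efficient one:
$$
N^{\rm top}_\epsilon=\inf\{n:\ G_{0,n}\ge b_0\ \text{ and }\ G_{\epsilon,n}\ge m\ell\},\qquad b_0=\frac{\log(2\gamma)+m(\ell+1+\log\ell)}{1-1/\ell}.
$$
It needs two recursions per stream and is used when $s=0$.

When $s>0$, there are so many affected streams that it pays to look only for those with unusually strong evidence. We then use the voting scheme
$$
N^{\rm vote}=\inf\Big\{n\ge w:\ \sum_{k=1}^K\mathbf 1\{S_{k,n}\ge d\}\ge b\Big\}.
$$

Both schemes are monotone. For comparison we use a third scheme, whose threshold depends on the data. For a nondecreasing shrinkage function $\sigma\ge0$, let
$$
N^{\rm perm}=\inf\Big\{n\ge w:\ \sum_{k=1}^K\sigma(S_{k,n})\ge\log(2\gamma)+K\log\widehat{\mathbf E}_ne^{\sigma(S)}\Big\}.
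$$
Under $\widehat{\mathbf E}_n$, the sum $S$ is formed by drawing one of the $K$ observed scores at each time in the window, uniformly and independently. The tuning parameters of the last two schemes are given in Appendices D and E.

## 4. Optimal detection delays

We begin with a bound that holds in every dimension.

**Theorem 4.1.** *Let $T$ be monotone, let $0\le\epsilon'<\epsilon<1$, and suppose $\mathrm{ARL}_\epsilon(T)\ge\Gamma$. For every $\theta>0$, $0<p\le1/2$ and integer $1\le n<\Gamma/3$,*
$$
\mathbf P\{\mathrm{Bin}(K,p)\ge m\}\Big(1-\frac{\mathbf D(T)}n\Big)\le
\frac{\log2+nKp\,(2p)^\theta\,(\epsilon-\epsilon')^{-(\theta-1)^+}\,e^{\Lambda_{\epsilon'}(1)+n\Lambda_{\epsilon'}(\theta)}}{\log(\Gamma/(3n))}. \tag{4.1}
$$

For $0\le\epsilon<\bar\epsilon$ and $0\le\eta\le1$, define
$$
t(\epsilon,\eta)=
\begin{cases}
\displaystyle\max\Big\{\frac{1+1/\kappa}{I_0},\ \frac1{I_\epsilon}\Big\}, & s=0,\\[3mm]
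\displaystyle\sup_{\theta>0}\frac{\theta-s-\eta(\theta-1)^+}{\Lambda_\epsilon(\theta)}, & s>0.
\end{cases} \tag{4.2}
$$
Our main theorem identifies this function as the frontier.

**Theorem 4.2.** *Assume (2.2) and one of the following:*

- *(I) The ratio $\epsilon\in(0,\bar\epsilon)$ is fixed. Put $t_*=t(\epsilon,0)$.*
- *(II) The ratio $\epsilon$ tends to $0$, and $\min\{1,\ell^{-1}\log(1/\epsilon)\}\to\eta$. Put $t_*=t(0,\eta)$.*

*(a) Every sequence of monotone schemes that satisfies (2.1) and tolerates $\epsilon$ has $\liminf\mathbf D(T)/\ell\ge t_*$.*

*(b) For every $t>t_*$, some such sequence has $\limsup\mathbf D(T)/\ell\le t$. It can be taken of the form $N^{\rm top}$ if $s=0$. If $s>0$, it can be taken of the form $N^{\rm vote}$, with $\mathrm{ARL}_\epsilon\ge\gamma$.*

Case (II) includes $\epsilon=0$, for which $\eta=1$. The next theorem shows that $t_{\rm opt}=t(0,1)$ is the benchmark for all schemes, and that the restriction to monotone schemes in Theorem 4.2(a) is necessary.

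**Theorem 4.3.** *Assume (2.2).*

*(a) Every sequence of schemes satisfying (2.1) has $\liminf\mathbf D(T)/\ell\ge t_{\rm opt}$.*

*(b) For every $t>t_{\rm opt}$, the scheme $N^{\rm perm}$ can be tuned so that $\limsup\mathbf D/\ell\le t$ and its mean run length is at least $\gamma$ under every i.i.d. law.*

The ideas behind Theorem 4.3 have precedents. For normal data with $0<s<1$, $t_{\rm opt}$ is the constant that Chan [7] obtained in a slightly different formulation. It descends from the offline detection boundaries of [14, 15, 16]. Permutation calibration was shown to preserve such an offline boundary in [17]. The new content of (4.2) is the gap between $t_*$ and $t_{\rm opt}$.

Theorem 4.2 also covers delays computed under contamination. Fix $\tilde\epsilon\in(0,1)$, and let $\tilde f_1=(1-\tilde\epsilon)\max(f_1,\tilde cf_0)$, with $\tilde c$ chosen to give a density.

**Corollary 4.4.** *Suppose $\tilde f_1\ne f_0$, and replace $\mathbf D$ by its supremum over all $\tilde\epsilon$-contaminations of $f_0$ and $f_1$. Then Theorem 4.2 holds in case (I), with $\bar\epsilon$, (4.2) and the schemes computed from the pair $(f_0,\tilde f_1)$.*

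## 5. Breakdown point analysis

Call a sequence of schemes *efficient* if it satisfies (2.1) and $\mathbf D(T)/\ell\to t_{\rm opt}$.

**Theorem 5.1.** *Assume (2.2).*

*(a) If $\kappa<\infty$, the largest false alarm breakdown point of an efficient monotone sequence is the unique root $\epsilon_\kappa\in(0,\bar\epsilon)$ of*
$$
I_{\epsilon_\kappa}=\frac{\kappa}{1+\kappa}\,I_0 . \tag{5.1}
$$
*It is attained by $N^{\rm top}_{\epsilon_\kappa}$. Moreover,*
$$
\epsilon_\kappa\le\frac1{1+\kappa},
$$
*and no smaller bound holds for all pairs $(f_0,f_1)$.*

*(b) If $\kappa=\infty$, every efficient monotone sequence has breakdown point $0$.*

A particular scheme may lie well inside the frontier. Suppose that $f_0$ and $f_1$ are bounded, $\alpha>0$, and $Y=(f_1^\alpha-f_0^\alpha)/\alpha$ has negative mean under $f_0$. Let $\lambda>0$ solve $\mathbf E_{f_0}e^{\lambda Y}=1$. The soft-thresholding scheme of [12] stops when $\sum_k(W_{k,n}-d)^+\ge b$, where $W_{k,n}$ is the CUSUM statistic with score $Y$. The tuning recommended there is
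$$
d=\frac1\lambda\Big(\ell+\log\frac{\log\gamma}m\Big),\qquad b_\gamma=\frac1\lambda\Big(\sqrt{\log(4\gamma)}+\sqrt{Ke^{-\lambda d}}\Big)^2. \tag{5.2}
$$
The threshold $b_\gamma$ is conservative. The simulations in [12] use $d=\ell/\lambda$.

**Theorem 5.2.** *Assume (2.2) with $s<1$. For either choice of $d$ and any $b\le b_\gamma$, this scheme has $\mathrm{ARL}_\epsilon=O(\ell)$ for every fixed $\epsilon\in(0,1)$. Its breakdown point is therefore $0$.*

This does not contradict Theorem 5.1 of [12], in which $K$ and $d$ are fixed. It shows that the conclusion of that theorem does not extend to growing $K$.

## 6. Numerical Illustration

The numbers in this section are evaluations of the limiting formulas, not simulations. For $f_0=N(0,1)$ and $f_1=N(1,1)$, put $u=\log c_\epsilon$. With $\Phi$ the standard normal distribution function and $Z\sim N(0,1)$,
$$
\frac1{1-\epsilon}=\Phi(u+\tfrac12)+e^{-u}\Phi(\tfrac12-u),\qquad I_\epsilon=\tfrac12-\mathbf E(Z-u+\tfrac12)^+-\log(1-\epsilon).
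$$
Solving (5.1) gives the following approximate values.

| $\kappa$ | 0.5 | 1 | 2.7 | 10 |
|---|---|---|---|---|
| $\epsilon_\kappa$ | 0.21 | 0.11 | 0.036 | 0.006 |

For orientation, the design $K=100$, $m=10$, $\gamma=5000$ of [12] has $m\ell/\log\gamma\approx2.7$, although $\ell$ is not large there. Also $I_{0.233}\approx0.152$. Hence, when $\kappa=\infty$ and $s=0$, a monotone scheme with breakdown point $0.233$ needs about $3.3$ times the optimal delay.

For any normal shift, $\Lambda_0(\theta)=I_0\theta(1+\theta)$. For $s>0$, maximizing in (4.2) gives
$$
I_0\,t(0,\eta)=
\begin{cases}
(\sqrt{1+s}-\sqrt s)^2, & s\le1/3,\\
(\sqrt{1+s-2\eta}-\sqrt{s-\eta})^2, & s>1/3,\ \eta\le(3s-1)/2,\\
(1-s)/2, & s>1/3,\ \eta>(3s-1)/2.
\end{cases}
$$
In Chan's parametrization, $m\sim K^{1-\beta}$ and $\log\gamma\sim K^\zeta$ with $\beta,\zeta>0$ and $\beta+\zeta<1$. Then $s=(1-\beta-\zeta)/\beta$, and we obtain two consequences.

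- If $(1-\zeta)/2<\beta<3(1-\zeta)/4$, an efficient monotone sequence tolerating $\epsilon=K^{-a}$ exists if and only if
$$
a\ge\tfrac32(1-\zeta)-2\beta .
$$
For existence, let $t$ decrease slowly to $t_*$ in Theorem 4.2(b).

- If $\beta\le(1-\zeta)/2$, the optimal delay is $o(\log K)$. Yet a monotone scheme that tolerates $K^{-a}$, for any $0<a<\beta$, has delay at least of order $\log K$.

## 7. Conclusion

For monotone schemes, the false alarm breakdown point depends on the dimension, and (4.2) gives its exact first-order price. No choice of score or of monotone shrinkage improves on this frontier. To pass it, large scores in some streams must be able to count against an alarm, as they do in $N^{\rm perm}$. That scheme relies on the outlier density being common to all streams, as in the model of [12]. We have not treated unknown $m$, composite alternatives or second-order terms.

## Appendix

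### A. Preliminaries

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and use four standard facts.

**(F1)** If the alarm condition has probability at most $u$ at each time, then $\mathbf ET\ge\sum_{n\ge0}(1-nu)^+\ge1/(2u)$.

**(F2)** Suppose that, whatever the earlier data, a block of $w$ post-change times produces an alarm with probability $1-o(1)$. Then $\mathbf D(T)\le(1+o(1))w$, by repeating blocks.

**(F3)** For any event $A$, $Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2$. In particular, if events depending on $n$ i.i.d. observations have probability tending to one under $f^*$, their probability under $f$ is at least $\exp\{-n\mathrm{KL}(f^*\|f)-o(n)\}$.

**(F4)** If $\mathbf E_hT\ge\Gamma>2n$, there is a time $j$ such that $\mathbf P_h(T\le j+n\mid\mathcal F_j)\le2n/\Gamma$ on a subset of $\{T>j\}$ of positive probability. Otherwise $\mathbf P_h(T>in)\le(1-2n/\Gamma)^i$ for all $i$, which gives $\mathbf E_hT\le\Gamma/2$. This is the block argument of Lai [18].

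Since $f_0>0$, the subset in (F4) also has positive probability under $f_0$. We may therefore fix a history in it at which the conditional delay is at most $\mathbf D(T)$ for every $\mathcal S$. Let $A$ be the set of continuations of length $n$ that produce an alarm. Then
$$
\mathbf P_h(A)\le2n/\Gamma,\qquad \mathbf P_{\mathcal S}(A)\ge1-\mathbf D(T)/n\quad\text{for all }|\mathcal S|=m. \tag{A.1}
$$
Here $\mathbf P_{\mathcal S}$ gives density $f_1$ to the streams in $\mathcal S$ and $f_0$ to the others.

Next we record properties of $q_\epsilon$. Its outliers lie in $\{L>c_\epsilon\}$, where $\psi_\epsilon$ is maximal. Hence, among all $\epsilon$-contaminations $h$ of $f_0$, the score $\psi_\epsilon$ is stochastically largest under $q_\epsilon$. In particular $\mathbf E_he^{\psi_\epsilon}\le1$, and Jensen's inequality gives
$$
\mathrm{KL}(f_1\|h)-I_\epsilon\ge-\log\mathbf E_he^{\psi_\epsilon}\ge0 .
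$$
Thus $I_\epsilon=\min_h\mathrm{KL}(f_1\|h)$, which is convex and nonincreasing in $\epsilon$. Taking $g=f_1$ shows that
$$
I_\epsilon\le(1-\epsilon)I_0. \tag{A.2}
$$

The constant $c_\epsilon$ is continuous in $\epsilon$ and increases to $\operatorname{ess\,sup}L$ as $\epsilon\downarrow0$. So $I_\epsilon$ and $\Lambda_\epsilon(\theta)$ are continuous in $\epsilon\in[0,1)$. By convexity, $I_\epsilon$ decreases strictly from $I_0$ to $0$ as $\epsilon$ goes from $0$ to $\bar\epsilon$. Finally, $\Lambda_\epsilon$ is finite and convex on $[-1,\infty)$, and $\Lambda_\epsilon(\theta)/\theta\downarrow I_\epsilon$ as $\theta\downarrow0$.

### B. Proof of Theorem 4.1

*Step 1: reduction to an increasing likelihood ratio.* Let $F$ be the distribution function of $\phi(X)$ under $f_0$, and $F^{-1}$ its quantile function. Define a scheme $\tilde T$ for observations $U_{k,n}\in(0,1)$ by using the scores $F^{-1}(U_{k,n})$ in $T$. These scores have law $F$ when the $U_{k,n}$ are uniform.

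Let $f^\uparrow$ be the quantile function of $L$ under $f_0$. It is a positive nondecreasing density on $(0,1)$. The pair $(1,f^\uparrow)$ has the same likelihood ratio law as $(f_0,f_1)$, and hence the same functions $\Lambda_{\epsilon'}$. By the Neyman–Pearson lemma,
$$
\mathbf P_{f_1}\{\phi(X)>x\}\le\int_{F(x)}^1f^\uparrow(u)\,du=\mathbf P_{f^\uparrow}\{F^{-1}(U)>x\}.
$$
By monotonicity, the delay of $\tilde T$ for the pair $(1,f^\uparrow)$ is at most $\mathbf D(T)$.

Any outlier density on $(0,1)$ gives $F^{-1}(U)$ a law with some density $v$ with respect to $F$. The outlier density $f_0\cdot(v\circ\phi)$ gives $\phi(X)$ the same law. Hence $\mathrm{ARL}_\epsilon(\tilde T)\ge\Gamma$.

We may thus assume that $f_0=1$ on $(0,1)$, that $f_1$ is nondecreasing, and that $T$ is monotone in the observations themselves. Put $q=q_{\epsilon'}$, $\Lambda=\Lambda_{\epsilon'}$ and $\delta=\epsilon-\epsilon'$. Both $q$ and $f_1$ are nondecreasing, so both are stochastically at least as large as $f_0$.

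*Step 2: imitating a sparse change by outliers.* Consider the law $M=(1-p)q^{\otimes n}+pf_1^{\otimes n}$ for one stream. Given $x_1,\dots,x_i$, the next observation has density $(1-\pi_i)q+\pi_if_1$, where
$$
\pi_i=\frac{pZ_i}{1-p+pZ_i}\le2pZ_i,\qquad Z_i=\prod_{j\le i}\frac{f_1(x_j)}{q(x_j)}.
$$
Let $M'$ use the same conditional density when $\pi_i\le\delta$, and the density $q$ otherwise. Every conditional density of $M'$ is at least $(1-\delta)(1-\epsilon')f_0\ge(1-\epsilon)f_0$.

The chi-square bound gives $\mathrm{KL}((1-\pi)q+\pi f_1\|q)\le\pi^2e^{\Lambda(1)}$. On the first $i$ coordinates, $\pi_i\,dM=p\,d\mathbf P_{f_1}$. Also, $\pi\mathbf 1\{\pi>\delta\}\le\delta^{-(\theta-1)^+}\pi^\theta$ for $0\le\pi\le1$. The chain rule now yields
$$
\begin{aligned}
\mathrm{KL}(M\|M')&\le e^{\Lambda(1)}\sum_{i=0}^{n-1}\mathbf E_M[\pi_i^2;\ \pi_i>\delta]
=e^{\Lambda(1)}p\sum_{i=0}^{n-1}\mathbf E_{f_1}[\pi_i;\ \pi_i>\delta]\\
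&\le np\,(2p)^\theta\,\delta^{-(\theta-1)^+}e^{\Lambda(1)+n\Lambda(\theta)}.
\end{aligned} \tag{B.1}
$$

*Step 3: passing to i.i.d. outliers.* Choose $\rho>0$ so small that, under $(M')^{\otimes K}$, the probability that some observation exceeds $1-\rho$ is at most $n/\Gamma$. Let $g$ be uniform on $(1-\rho,1)$, and put $h=(1-\epsilon)f_0+\epsilon g$.

An array with law $(M')^{\otimes K}$ can be generated sequentially. Each entry is a fresh draw from $f_0$ with probability $1-\epsilon$, and otherwise a draw from a residual density that depends on the past. In the finished array, replace each draw of the second kind by an independent draw from $g$. The new array is i.i.d. with density $h$. It dominates the old array coordinatewise with probability at least $1-n/\Gamma$.

Take the set $A$ of (A.1) for this $h$. It is an increasing set, so
$$
(M')^{\otimes K}(A)\le\mathbf P_h(A)+n/\Gamma\le3n/\Gamma .
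$$
Under $M^{\otimes K}$, a $\mathrm{Bin}(K,p)$ number of streams have density $f_1$, and the rest have density $q$. If there are at least $m$ of the former, the array stochastically dominates $\mathbf P_{\mathcal S}$ for some $\mathcal S$. Hence
$$
M^{\otimes K}(A)\ge\mathbf P\{\mathrm{Bin}(K,p)\ge m\}\,(1-\mathbf D(T)/n).
$$
Applying (F3) and (B.1) to these two product laws proves (4.1). ∎

### C. Proofs of Theorems 4.3(a) and 4.2(a)

*Theorem 4.3(a).* Let $n=\lfloor t\ell\rfloor$, with $t>0$ to be chosen. Take $A$ from (A.1) with $h=f_0$ and $\Gamma=\gamma$. Form $m$ disjoint groups of $J=\lfloor K/m\rfloor$ streams. Let $Q$ be the law obtained by changing one stream in each group, chosen uniformly and independently. If $Q(A)\to0$, then (A.1) gives $\liminf\mathbf D(T)/\ell\ge t$.

Under $Q$, the log-likelihood ratio against $\mathbf P_{f_0}$ is a sum of $m$ terms, each distributed as $\log(e^V/J+R)$. Here $V$ is a sum of $n$ copies of $\psi_0$ under $f_1$. The variable $R\ge0$ comes from the unchanged streams of the group. It is independent of $V$ and has $\mathbf ER\le1$.

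Suppose $\kappa=\infty$, and let $0<\theta\le1$. Jensen's inequality and the bound $\log(1+x)\le x^\theta/\theta$ give
$$
\frac{\mathrm{KL}(Q\|\mathbf P_{f_0})}{\log\gamma}\le\frac{m\,e^{n\Lambda_0(\theta)}}{\theta J^\theta\log\gamma}\le\exp\{\ell(s-\theta+t\Lambda_0(\theta)+o(1))\}.
$$
This tends to zero when $t<(\theta-s)/\Lambda_0(\theta)$. Since $\log n=o(\log\gamma)$, (F3) then gives $Q(A)\to0$. If $s<1$, the supremum of these bounds over $0<\theta\le1$ is $t_{\rm opt}$. If $s\ge1$, then $t_{\rm opt}=0$ and there is nothing to prove.

Suppose $\kappa<\infty$, and take $1<tI_0<1+1/\kappa$. Each of the $m$ terms is at most
$$
(V-\log J)^++\log(1+R)\le(tI_0-1)\ell+\xi,
$$
where $\xi=|V-nI_0|+|\ell-\log J|+\log(1+R)$ has mean $o(\ell)$. Since $(tI_0-1)\kappa<1$, Markov's inequality gives a $\delta>0$ such that the log-likelihood ratio is at most $(1-\delta)\log\gamma$ with $Q$-probability tending to one. Thus $Q(A)\le o(1)+\gamma^{1-\delta}\cdot2n/\gamma\to0$. ∎

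*Theorem 4.2(a).* Tolerance gives $\mathrm{ARL}_\epsilon(T)\ge\gamma^a$ for some $a>0$ and all large $K$. Apply (4.1) with $\Gamma=\gamma^a$, $p=\ell m/K$ and $n=\lfloor t\ell\rfloor$. The binomial probability tends to one, and the denominator is $(a+o(1))\log\gamma$.

In case (I), take a fixed $\epsilon'<\epsilon$ and put $\eta=0$. In case (II) with $\eta<1$, take $\epsilon'=0$. The right side of (4.1) is then at most
$$
o(1)+\exp\{\ell(s-\theta+\eta(\theta-1)^++t\Lambda_{\epsilon'}(\theta)+o(1))\}.
$$
Consequently, for every $\theta>0$,
$$
\liminf\frac{\mathbf D(T)}\ell\ge\frac{\theta-s-\eta(\theta-1)^+}{\Lambda_{\epsilon'}(\theta)}.
$$
In case (I), let $\epsilon'\uparrow\epsilon$. Taking the supremum over $\theta$ gives the claim for $s>0$, and the term $1/I_\epsilon$ for $s=0$. The term $(1+1/\kappa)/I_0$ and the case $\eta=1$ follow from Theorem 4.3(a). ∎

### D. Proofs of Theorem 4.2(b) and Corollary 4.4

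*The case $s=0$.* If a score $\psi$ satisfies $\mathbf E_he^{\lambda\psi}\le1$ for some $\lambda>0$, its CUSUM statistic satisfies $\mathbf P_h(W_n\ge x)\le e^{-\lambda x}$. This follows from time reversal and the maximal inequality for nonnegative supermartingales. Hence $\mathbf E_he^{(1-1/\ell)\lambda W_n}\le\ell$. A union bound over the $\binom Km\le e^{m(\ell+1)}$ subsets shows that the top-$m$ sum $G_n$ satisfies
$$
\mathbf P_h(G_n\ge b)\le\exp\{m(\ell+1+\log\ell)-(1-1/\ell)\lambda b\}. \tag{D.1}
$$

Fix $\epsilon_1\in(0,\bar\epsilon)$. The scheme $N^{\rm top}_{\epsilon_1}$ has three properties.

1. It satisfies (2.1), by (F1) and (D.1) with $\psi=\psi_0$, $\lambda=1$ and $b=b_0$.

2. It tolerates every fixed $\epsilon<\epsilon_1$. Indeed, $\psi_{\epsilon_1}$ is nonconstant, so $\sup_h\mathbf E_he^{\psi_{\epsilon_1}}<1$ over the $\epsilon$-contaminations $h$. Since $\psi_{\epsilon_1}$ is bounded above, (D.1) holds with a single $\lambda>1$ for all these $h$. With $b=m\ell$, we get $\log\mathrm{ARL}_\epsilon\ge(\lambda-1-o(1))m\ell$, which suffices because $\kappa>0$.

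3. It has $\limsup\mathbf D/\ell\le t(\epsilon_1,0)$. To see this, take $t'>t(\epsilon_1,0)$ and $w=\lceil t'\ell\rceil$. At the end of a post-change block of length $w$, the two global statistics are at least the sums of their scores over the block and the affected streams. These sums are $mw(I_0+o_P(1))$ and $mw(I_{\epsilon_1}+o_P(1))$. Since $b_0=(1+1/\kappa+o(1))m\ell$, (F2) applies.

Now choose $\epsilon_1$ slightly larger than $\epsilon$ in case (I), and close to $0$ in case (II).

*Quantized scores.* For a finite partition of the sample space, the *quantized score* $\phi$ equals $\log\{\mathbf P_{f_1}(B)/\mathbf P_{f_0}(B)\}$ on each non-null cell $B$. For $\theta\ge0$, let $f^*=f_1e^{\theta\psi_0-\Lambda_0(\theta)}$. We claim that quantized scores satisfy
$$
\sup_\phi\mathbf E_{f^*}\phi\ge\mathbf E_{f^*}\psi_0 . \tag{D.2}
$$
For an integer $a$, use the cells $B_a=\{\psi_0<-a\}$ and $\{\psi_0\ge a\}$, and divide the remaining values of $\psi_0$ into intervals of length $1/a$. Outside $B_a$ we have $\phi\ge\min(\psi_0,a)-1/a$. On $B_a$ we have $\phi\ge\log\mathbf P_{f_1}(B_a)$ and $f^*\le f_1$. That cell therefore contributes at least $\mathbf P_{f_1}(B_a)\log\mathbf P_{f_1}(B_a)$, which tends to zero. Letting $a\to\infty$ proves (D.2).

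*The case $s>0$: choice of parameters.* Write $(\psi,\Lambda)$ for $(\psi_\epsilon,\Lambda_\epsilon)$ in case (I), where we put $\eta=0$, and for $(\psi_0,\Lambda_0)$ in case (II). Fix $t_1\in(t_*,t)$ and consider the convex function
$$
H(\theta)=t_1\Lambda(\theta)-\theta+s+\eta(\theta-1)^+,\qquad\theta\ge0 .
$$
We have $H(0)=s>0$ and $H(\theta)\ge(t_1-t_*)\Lambda(\theta)$. So $H$ attains a positive minimum, at a point that we again call $\theta$.

If $\theta>0$, put $y=t_1\Lambda'(\theta)$. The first-order condition gives $y=1$ if $\theta<1$, $y\in[1-\eta,1]$ if $\theta=1$, and $y=1-\eta$ if $\theta>1$. If $\theta=0$, put $y=1$, which is at most $t_1\Lambda'(0)$. In all cases, the density $f^*=f_1e^{\theta\psi-\Lambda(\theta)}$ satisfies
$$
t_1\mathbf E_{f^*}\psi\ge y>0,\qquad t_1\mathrm{KL}(f^*\|f_1)=\theta y-t_1\Lambda(\theta)=s-1+y-H(\theta).
$$

Take $t_2\in(t_1,t)$ close to $t_1$. Let $\phi=\psi_\epsilon$ in case (I), and let $\phi$ be a quantized score from (D.2) in case (II). These choices can be made so that, for some $\delta>0$,
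$$
t_2\mathbf E_{f^*}\phi>y+\delta,\qquad t_2\mathrm{KL}(f^*\|f_1)<s-1+y-\delta .
$$
Put $w=\lceil t_2\ell\rceil$ and $d=(y+\delta)\ell$. With $S$ a sum of $w$ scores, define
$$
\mu_0=K\,\mathbf P_{f_0}(S\ge d),\qquad \mu_1=m\,\mathbf P_{f_1}(S\ge d),\qquad b=\mu_0+\mu_1/2 .
$$

The sum $S$ is a log-likelihood ratio of $f_1$ against $q_\epsilon$ in case (I), and against $f_0$ for the quantized data in case (II). A change of measure, with the stochastic ordering of Appendix A in case (I), gives
$$
\mu_0\le e^{\ell-d}\mu_1=e^{(1-y-\delta)\ell}\mu_1 . \tag{D.3}
$$
Since $\mathbf P_{f^*}(S\ge d)\to1$ and $m=e^{(s+o(1))\ell}\log\gamma$, (F3) gives $\mu_1\ge2e^{(1-y+\delta)\ell}\log\gamma$ for large $K$. Therefore
$$
\Delta:=\frac{\mu_1^2}{\mu_0+\mu_1}\ge e^{\delta\ell}\log\gamma . \tag{D.4}
$$

*False alarms.* We show that the expected number of votes is at most $\mu_0+o(\mu_1)$, uniformly over the $\epsilon$-contaminations.

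In case (I), $y=1$, and this expectation is at most $K\mathbf P_{q_\epsilon}(S\ge d)\le e^{-\delta\ell}\mu_1$.

In case (II), contamination multiplies each cell probability by at most $1+C\epsilon$, where $C$ depends only on the partition. The expectation thus exceeds $\mu_0$ by at most
$$
\mu_0\{(1+C\epsilon)^w-1\}\le\mu_0\,Cw\epsilon\,e^{Cw\epsilon}\le\mu_1e^{(1-y-\eta-\delta+o(1))\ell}=o(\mu_1),
$$
because $y\ge1-\eta$.

By Bernstein's inequality, the alarm probability at any time is at most $e^{-\Delta/32}\le1/(2\gamma)$ for large $K$. Hence $\mathrm{ARL}_\epsilon\ge\gamma$ by (F1).

*Delay.* In a window that lies after the change, the number of votes has mean $\mu_1+(1-e^{-\ell})\mu_0$. By (D.3), this equals $\mu_0+(1-o(1))\mu_1$. The variance is at most $\mu_0+\mu_1=o(\mu_1^2)$. The number of votes is therefore
$$
\mu_0+(1+o_P(1))\mu_1, \tag{D.5}
$$
and (F2) gives $\mathbf D\le(1+o(1))t_2\ell$. ∎

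*Corollary 4.4.* The pair $(f_0,\tilde f_1)$ satisfies the assumptions of Section 2 and is one of the contaminated pairs. This gives the lower bound.

For the upper bound, the delay arguments in case (I) need only the affected streams. For the voting scheme, this is because $\mu_0=o(\mu_1)$. The scores are nondecreasing functions of $\tilde f_1/f_0$, and the outliers of $\tilde f_1$ lie where this ratio is minimal. So the scores are stochastically smallest under $\tilde f_1$ among all $\tilde\epsilon$-contaminations of $f_1$, and the delay bounds hold uniformly. ∎

### E. Proof of Theorem 4.3(b)

We use the following results of Joag-Dev and Proschan [19]. A uniform random permutation of fixed numbers is negatively associated, and so is a union of independent negatively associated families. For such a family, the expectation of a product of nonnegative nondecreasing functions of disjoint sets of variables is at most the product of their expectations.

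Under any i.i.d. law, condition on the unordered scores at each time in the window. They are assigned to the streams by independent uniform permutations. Hence the conditional expectation of $\exp\{\sum_k\sigma(S_{k,n})\}$ is at most $(\widehat{\mathbf E}_ne^{\sigma(S)})^K$. The alarm probability at each time is thus at most $1/(2\gamma)$, and (F1) gives the run length bound.

For the delay, use a quantized score and $w=O(\ell)$, and consider a post-change window. By Chebyshev's inequality, with probability $1-O(1/\ell)$, every empirical cell frequency at every time in the window is at most $1+\rho$ times its $f_0$-probability, where $\rho=C(e^{-\ell}+\ell K^{-1/2})$. On this event,
$$
K\log\widehat{\mathbf E}_ne^{\sigma(S)}\le K(1+\rho)^w\,\mathbf E_{f_0}(e^{\sigma(S)}-1). \tag{E.1}
$$
Note that $w\rho\to0$, since $K\ge e^\ell$.

If $s=0$, use (D.2) to choose $\phi$ with $t\,\mathbf E_{f_1}\phi>1+1/\kappa$. Take $w=\lceil t\ell\rceil$ and $\sigma(x)=(x-\ell)^+$. As $\mathbf E_{f_0}e^S=1$, the right side of (E.1) is at most $(1+o(1))m$. The affected streams contribute at least $m\ell(t\,\mathbf E_{f_1}\phi-1+o_P(1))$ to the statistic. This exceeds $\log(2\gamma)+2m$ with probability tending to one.

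If $s>0$, take $\phi$, $w$ and $d$ from Appendix D, in case (II) with $\eta=1$. Put
$$
\sigma(x)=a\mathbf 1\{x\ge d\},\qquad a=\frac{\mu_1}{4(\mu_0+\mu_1)}.
$$
By (D.3) and (D.4), $\mu_0e^{-\ell}\le e^{-\delta\ell}\mu_1$ and $\mu_0K^{-1/2}\le\sqrt{\mu_0}\le e^{-\delta\ell/2}\mu_1$. Thus $\mu_0w\rho=o(\mu_1)$, and the right side of (E.1) is at most $(a+a^2)(\mu_0+o(\mu_1))$. By (D.5), with probability tending to one, the statistic exceeds this quantity by at least $a\mu_1/2=\Delta/8>\log(2\gamma)$.

In both cases, (F2) completes the proof. ∎

### F. Proofs of Theorems 5.1 and 5.2

*Theorem 5.1.* Let $T$ be efficient and monotone, and let $0<\epsilon<\min\{\epsilon^*(T),\bar\epsilon\}$. Theorem 4.2(a), applied along a subsequence, gives $t(\epsilon,0)\le t_{\rm opt}$.

If $\kappa<\infty$, this says that $I_\epsilon\ge\kappa I_0/(1+\kappa)$. Hence $\epsilon^*(T)\le\epsilon_\kappa$. Properties 1–3 of Appendix D show that $N^{\rm top}_{\epsilon_\kappa}$ attains this value, and (A.2) gives $\epsilon_\kappa\le1/(1+\kappa)$.

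For sharpness, take the two-point laws $f_0=(a,1-a)$ and $f_1=(a',1-a')$. As $a'\to0$, we have $I_\epsilon\to-\log\{1-(1-\epsilon)a\}$. Letting $a\to0$ next gives $I_\epsilon/I_0\to1-\epsilon$. So $\epsilon_\kappa$ can be arbitrarily close to $1/(1+\kappa)$.

If $\kappa=\infty$, it suffices to show that $t(\epsilon,0)>t_{\rm opt}$ for all $0<\epsilon<\bar\epsilon$. For $s=0$, this follows from $I_\epsilon<I_0$. For $s\ge1$, it holds because $t_{\rm opt}=0$. For $0<s<1$, the supremum defining $t_{\rm opt}$ is attained at some $\theta\in(s,1]$. Convexity of $x\mapsto x^{-\theta}$ gives
$$
e^{\Lambda_0(\theta)}-e^{\Lambda_\epsilon(\theta)}\ge\theta\int e^{(1+\theta)\psi_\epsilon}(q_\epsilon-f_0)>0,
$$
since $\psi_\epsilon$ is nonconstant and is maximal on the outliers of $q_\epsilon$. Hence $t(\epsilon,0)>t_{\rm opt}$ here as well. ∎

*Theorem 5.2.* For the two choices of $d$, the ratio $\lambda d/\ell$ tends to $1-s$ and to $1$, while $Ke^{-\lambda d}$ equals $m^2/\log\gamma$ and $m$, respectively. Since $\log\gamma=O(m\ell)$, both choices give
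$$
b_\gamma=O(\ell^2Ke^{-\lambda d}).
$$
Take the outlier density $g=f_0e^{\lambda Y}$, and put $\mu=\mathbf E_gY$. Then $\lambda\mu=\mathrm{KL}(g\|f_0)>0$. By convexity, $h=(1-\epsilon)f_0+\epsilon g$ satisfies $\mathrm{KL}(g\|h)\le(1-\epsilon)\lambda\mu$.

Let $n=\lceil(1+\epsilon)d/\mu\rceil$. Under $g$, a sum of $n$ scores exceeds $d+1$ with probability tending to one. By (F3), under $h$ it does so with probability at least $\exp\{-(1-\epsilon^2+o(1))\lambda d\}$.

In each block of $n$ times, the number of streams with such a sum is therefore binomial with mean at least $Ke^{-\lambda d}e^{(\epsilon^2-o(1))\lambda d}$. This is of larger order than $b_\gamma$, which tends to infinity. Each of these streams contributes at least one to the global statistic at the end of the block, whatever the earlier data. So each block produces an alarm with probability tending to one, and $\mathbf E_hT\le(1+o(1))n=O(\ell)$. Since $\log\ell=o(\log\gamma)$, the breakdown point is $0$. ∎

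## References

[1] F. R. Hampel. *Contributions to the Theory of Robust Estimation.* Ph.D. thesis, University of California, Berkeley, 1968.

[2] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4, 1976.

[3] Y. Mei. Efficient scalable schemes for monitoring a large number of data streams. *Biometrika* 97, 2010.

[4] Y. Xie and D. Siegmund. Sequential multi-sensor change-point detection. *Ann. Statist.* 41, 2013.

[5] K. Liu, R. Zhang and Y. Mei. Scalable SUM-shrinkage schemes for distributed monitoring large-scale data streams. *Statist. Sinica* 29, 2019.

[6] G. Fellouris and G. Sokolov. Second-order asymptotic optimality in multisensor sequential change detection. *IEEE Trans. Inform. Theory* 62, 2016.

[7] H. P. Chan. Optimal sequential detection in multi-stream data. *Ann. Statist.* 45, 2017.

[8] T. Halme and V. Koivunen. Multi-stream quickest change detection: foundations and recent advances. arXiv:2604.18008, 2026.

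[9] J. Unnikrishnan, V. V. Veeravalli and S. Meyn. Minimax robust quickest change detection. *IEEE Trans. Inform. Theory* 57, 2011.

[10] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1965.

[11] E. Y. N. Tang, Y. Chen, M. Li and Y. Yu. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737, 2026.

[12] R. Zhang, Y. Mei and J. Shi. Robust change detection for large-scale data streams. *Sequential Analysis* 41, 2022. arXiv:1906.02265.

[13] G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1971.

[14] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.

[15] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.

[16] T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60, 2014.

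[17] I. V. Stoepker, R. M. Castro, E. Arias-Castro and E. van den Heuvel. Anomaly detection for a large number of streams: a permutation-based higher criticism approach. *J. Amer. Statist. Assoc.* 119, 2024.

[18] T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 1998.

[19] K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Ann. Statist.* 11, 1983.
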